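# Least-squares fitting of the asymmetric S-function: conditions for existence for all weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the weighted least-squares fitting of the function $A(1+be^{-c\gamma t})^{-1/\gamma}$ to positive data. For given $A$ and $\gamma$ we find the necessary and sufficient condition under which optimal $b,c$ exist for all weights that make the data preponderantly increasing with mean below $A$. This condition allows observations to exceed $A$. We then let $A$, or both $A$ and $\gamma$, be unknown as well. Optimal parameters exist for all weights, and for all subsets of the data with at least as many points as unknowns, if and only if consecutive observations satisfy explicit inequalities. Under these inequalities we obtain sharp bounds for the optimal $A$, $c$ and $\gamma$.

*Keywords:* Nonlinear least squares; Parameter estimation; Generalized logistic function

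## 1. Introduction

The growth of an organism, a population or a market towards a finite limit is often described by the equation $y'=cy[1-(y/A)^\gamma]$. Its solutions between $0$ and $A$ are the asymmetric S-functions, or Richards curves [12],

$$g(t)=\frac{A}{(1+be^{-c\gamma t})^{1/\gamma}},\qquad A,b,c,\gamma>0. \tag{1.1}$$

Here $A$ is the saturation level and $\gamma$ is the asymmetry coefficient. The value $\gamma=1$ gives the logistic function.

The unknown parameters are estimated from data $(p_i,t_i,f_i)$, $i=1,\dots,m$, by minimizing

$$F(g)=\frac12\sum_{i=1}^m p_i\,[f_i-g(t_i)]^2 .$$

We consider three problems, indexed by the number of unknowns. These are $b,c$ in $P_2$, then $A,b,c$ in $P_3$, and $A,b,c,\gamma$ in $P_4$. Each problem may fail to have a solution.

Scitovski [13, Theorem 2.4] gave an existence theorem for $P_2$. It assumes preponderant increase of the data, $0<f_i\le A$, and a further inequality. Jukić and Scitovski [6] weakened these conditions considerably. The case in which all $f_i<A$ should be credited to them, and we claim no novelty for it.

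Necessary and sufficient conditions are known for the three-parameter logistic function [7] and for the Gompertz function [5]. General criteria of this kind ask for a parameter at which $F$ does not exceed a certain existence level [2,4]. Nievergelt [10] studied existence for Mitscherlich, Verhulst and West curves. Numerical estimation of all four parameters is considered in [14], but we know of no earlier explicit conditions on the data that ensure existence for $P_4$.

We prove the following results for positive data.

* Theorem 2.4 gives the exact condition on $A$ under which $P_2$ is solvable for all weights that give preponderant increase and a mean below $A$. For equidistant nodes and $\gamma>1$, it is enough that the first two observations lie below $A$.
* Theorem 3.3 gives existence tests for $P_3$ and $P_4$ with given weights. The data need not be monotone.
* Theorem 3.6 characterizes, by explicit inequalities, the data for which $P_n$, $n=3,4$, is solvable for all weights and all subsets of at least $n$ points. For such data it locates the optimal $A,c,\gamma$ sharply.

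For a single fixed choice of weights, our explicit conditions are sufficient but need not be necessary.

Three ideas are borrowed. Testing a limiting model by a first-order perturbation appears in [13] and in the theory of embedded models [1]. The oscillation of least-squares residuals is classical [9]. The comparison of interpolants follows the theory of convexity and mean values for interpolating families [8,15].

## 2. Existence of the best approximation

Throughout, $t_1<\dots<t_m$, $m\ge2$, $p_i>0$ and $f_i>0$. Put

$$\Delta_i=t_{i+1}-t_i,\qquad f_p=\sum p_if_i\Big/\sum p_i .$$

A *model curve* is a function (1.1) allowed in the problem under discussion. We write $g_i=g(t_i)$ and also regard $F$ as a function of the vector $(g_i)$. For any vector $u$ with residual $r=f-u$,

$$F(g)-F(u)=\sum_i p_i\left[r_i(u_i-g_i)+\tfrac12(u_i-g_i)^2\right]. \tag{2.1}$$

In this section $A$ and $\gamma$ are given.

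**Definition 2.1** (see [13]). The data are *preponderantly increasing* if they satisfy Chebyshev's inequality

$$\sum_i p_it_i(f_i-f_p)>0. \tag{2.2}$$

Nonconstant nondecreasing data satisfy (2.2) for all weights [3, §2.17]. Even for such data, observations equal to $A$ need care.

**Example 2.2.** Let $p_i=1$, $t_i=i$, $f=(1,2,2,2)$ and $A=2$. Keeping $g(1)=1$ and letting $c\to\infty$ shows that $\inf F=0$. This value is not attained, because $g<2$.

These data satisfy (2.2), $f_i\le A$, and condition (2.4a) of [13], which here reads $2\le\frac74\sqrt2$. Thus [13, Theorem 2.4] needs a correction when some $f_i=A$.

**Definition 2.3.** For each $j$ with $f_j<A$ put

$$\mu_j=\min\Big(\{(t_j-t_i)/\gamma: i<j\}\cup\{t_i-t_j: i>j,\ f_i<A\}\Big),$$

$$\nu_j=\min\Big(\{t_i-t_j: i>j,\ f_i>A\}\cup\{2(t_i-t_j): i>j,\ f_i=A\}\Big),$$

where $\min\emptyset=\infty$. The level $A$ is *admissible* if $\mu_j<\nu_j$ for all these $j$.

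The weights do not enter this definition. The inequality can fail only at an index with $f_j<A\le f_{j+1}$.

**Theorem 2.4.** *Let the points $(t_i,f_i)$, with $f_i>0$, and the numbers $A,\gamma>0$ be given.*

*(I) If $A$ is admissible, then $P_2$ has a solution for all positive weights satisfying (2.2) and $\min(f_1,f_p)<A$.*

*(II) If $A$ is not admissible, then there are positive weights satisfying (2.2) and $f_p<A$ for which $P_2$ has no solution.*

**Proof.** A *step of height $B$* is a vector $(0,\dots,0,v,B,\dots,B)$ with $0\le v\le B$. Either constant block may be empty.

The model curves with $g_j=v\in(0,A)$ are given by

$$g_i=A(1+\lambda x^{t_i-t_j})^{-1/\gamma},\qquad \lambda=(A/v)^\gamma-1,\quad x=e^{-c\gamma}\in(0,1). \tag{2.3}$$

Hence

$$g_i\asymp x^{(t_j-t_i)/\gamma}\quad(i<j),\qquad A-g_i\asymp x^{t_i-t_j}\quad(i>j). \tag{2.4}$$

Here $\asymp$ means that the ratio lies between positive constants, uniformly for $x\in(0,1)$ and for $v$ in a compact subset of $(0,A)$.

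Letting $x\to0$ or $x\to1$, we see that all steps of height $A$ and all constants in $[0,A]$ are limits of model curves. If $u$ is a step of height $A$ with its intermediate entry in position $j$, the terms $i\ne j$ of (2.1) add up to

$$R=\sum_{i<j}p_ig_i\left(\tfrac12g_i-f_i\right)+\sum_{i>j}p_i(A-g_i)\left[f_i-A+\tfrac12(A-g_i)\right]. \tag{2.5}$$

(I) Take a minimizing sequence along which $c$ and all the numbers $z_i=c\gamma t_i-\ln b$ converge in the extended real line. The vectors $(g_i)$ then converge to a vector $u$, which minimizes $F$ on the closure of the model.

If $c$ has a finite limit, $u$ is a model curve or a constant. If $c\to\infty$, at most one $z_i$ has a finite limit, and $u$ is a step. It remains to exclude constants and steps.

Suppose that $u$ is constant. Its value must be $\min(f_p,A)$. If $f_p<A$, fix $b$ by $g(0)=f_p$. As $c\to0$ we have $g_i=f_p+Kct_i+O(c^2)$ with $K>0$, so (2.1) and (2.2) give $F(g)<F(u)$ for small $c$. If $f_p\ge A$, then $f_1<A$, and the step $(f_1,A,\dots,A)$ is better than $u$. Both cases contradict minimality.

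Suppose that $u$ is a nonconstant step, with first positive entry $u_j$. If $u_j=A$, then $j>1$, and raising $u_{j-1}$ slightly gives a better step. Thus $0<u_j<A$, and minimality gives $u_j=f_j$.

Use (2.3) with $v=f_j$ and small $x$. In (2.5), the terms with $i<j$ and the terms with $i>j$, $f_i<A$ are negative. By (2.4), one of them has exact order $x^{\mu_j}$. All other terms are $O(x^{\nu_j})$, and they are absent if $\nu_j=\infty$. Since $\mu_j<\nu_j$, we obtain $F(g)-F(u)=R<0$, a contradiction.

(II) Let $f_j<A$ and $\mu_j\ge\nu_j$. These two numbers cannot both be infinite, so $\nu_j$ is attained at some $l>j$ with $f_l\ge A$.

Put $p_j=1$, and fix $p_l>0$ so small that $(f_j+p_lf_l)/(1+p_l)<A$. Give all other points the weight $\varepsilon$. For small $\varepsilon$, both (2.2) and $f_p<A$ hold.

Let $u$ be the step of height $A$ with $u_j=f_j$. Suppose that a model curve $g$ satisfies

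$$0\ge F(g)-F(u)=\tfrac12(g_j-f_j)^2+R .$$

Only terms with $i<j$, or with $i>j$ and $f_i<A$, can be negative in $R$. They have weight $\varepsilon$, so $g_j-f_j=O(\sqrt\varepsilon)$. For small $\varepsilon$, therefore, (2.4) applies with constants independent of $g$ and $\varepsilon$. Using the term $i=l$, we get

$$R\ge K_1x^{\nu_j}-K_2\varepsilon x^{\mu_j}\ge(K_1-K_2\varepsilon)x^{\nu_j},\qquad K_1,K_2>0.$$

This is positive for small $\varepsilon$, a contradiction. Hence every model curve is worse than $u$. Since $u$ is a limit of model curves, the infimum is not attained. ∎

**Remark 2.5.** Let the nodes be equidistant and let $f_1<A$. Evaluating $\mu_j$ and $\nu_j$ at the indices with $f_j<A\le f_{j+1}$ gives the following table.

| Asymmetry | $A$ is admissible if and only if |
|---|---|
| $\gamma\le\frac12$ | $f_i<A$ for all $i$ |
| $\frac12<\gamma\le1$ | $f_2<A$, and no $j$ satisfies $f_j<A<f_{j+1}$ |
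| $\gamma>1$ | $f_2<A$ |

Thus for $\gamma>1$, inequality (2.2) and $f_1,f_2<A$ ensure existence, however far the later observations exceed $A$.

## 3. Existence of the best approximation with unknown saturation level and asymmetry

We now consider $P_n$ with $n\in\{3,4\}$ and $m\ge n$. Two other forms of (1.1) will be useful. The first is

$$g=(E^{-\gamma}+A^{-\gamma})^{-1/\gamma},\qquad E(t)=Ab^{-1/\gamma}e^{ct}. \tag{3.1}$$

The second uses the relative growth rate $\rho=g'/g$:

$$\ln g(t)=a+\int_0^t\rho(\tau)\,d\tau,\qquad \frac1{\rho(t)}=\alpha+\beta e^{kt}, \tag{3.2}$$

where $\alpha=1/c$, $\beta=1/(bc)$ and $k=c\gamma$. The numbers $a\in\mathbb R$ and $\alpha,\beta,k>0$ are coordinates for $P_4$. In $P_3$ the product $k\alpha=\gamma$ is fixed.

**Definition 3.1.** The *limit curves* of $P_3$ are the steps of any height and the exponentials $Ce^{ct}$ with $C>0$, $c\ge0$. The limit curves of $P_4$ are these, together with

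* the Gompertz curves $A\exp(-Be^{-kt})$, where $A,B,k>0$;
* the truncated exponentials $\min(E,B)$, where $E$ is an exponential with $c>0$ and the *corner* $s$, defined by $E(s)=B$, lies in $(t_2,t_m)$.

A *best limit curve* is one that minimizes $F$ among the limit curves.

**Lemma 3.2.** *The closure in $\mathbb R^m$ of the set of model curves consists of the model curves and the limit curves.*

**Proof.** Steps and constants were obtained in Section 2. Letting $A\to\infty$ or $\gamma\to\infty$ in (3.1) gives exponentials and truncated exponentials. Gompertz curves are the limits of $A(1+\gamma Be^{-kt})^{-1/\gamma}$ as $\gamma\to0$.

Conversely, let model curves converge to $u$ at the nodes. We may assume $u_m>0$, since otherwise $u=0$. Pass to a subsequence along which all parameters used below have finite or infinite limits. Put

$$\delta_i=\ln(g_{i+1}/g_i)=\int_{t_i}^{t_{i+1}}\rho .$$

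*Case $k\to k_0<\infty$.* If $\alpha+\beta\to0$, then all $\delta_i\to\infty$ and $u$ is a step. If $\alpha+\beta\to\infty$, then $u$ is constant.

Otherwise $\rho\to(\alpha_0+\beta_0e^{k_0t})^{-1}$ locally uniformly. The limit is an exponential if $k_0\beta_0=0$. If $k_0\beta_0>0$, it is a Gompertz curve for $\alpha_0=0$ and a model curve for $\alpha_0>0$. In $P_3$ we have $k_0\alpha_0=\gamma$, which excludes Gompertz curves.

*Case $k\to\infty$.* Write $\rho=c/(1+e^{k(t-s)})$, where $s=(\ln b)/k\to s_0$.

Suppose $c\to c_0<\infty$, which is possible only in $P_4$. By dominated convergence, $\delta_i$ tends to $c_0$ times the length of $[t_i,t_{i+1}]\cap(-\infty,s_0)$. So $u$ is a truncated exponential, an exponential or a step.

Suppose $c\to\infty$, and let $u_j$ be the first positive entry of $u$. If $j=m$, then $u$ is a step. Otherwise $\delta_j$ is bounded, which forces $s_0\le t_j$. Fix $t'\in(t_j,t_{j+1})$. Then $\rho(t')\le\delta_j/(t'-t_j)$ is bounded, and $\rho(t_{j+1})/\rho(t')\to0$. Since $\rho$ decreases, $\delta_i\to0$ for all $i>j$. Again $u$ is a step. ∎

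Inequality (2.2) says that the best constant can be improved. The next theorem gives corresponding tests for the other limit curves.

**Theorem 3.3.** *Let $f_i>0$ and let positive weights be given. Problem $P_n$ has a solution if and only if some model curve is at least as good as every limit curve. If it has no solution, a best limit curve exists.*

*Let $u$ be a best limit curve and $r=f-u$. Then $P_n$ has a solution in each of the following cases.*

*(a) $u$ is a nonconstant exponential and $\sum p_ir_iu_i^{1+\gamma}<0$.*

*(b) $u$ is a nonconstant step with first positive entry $u_j$, and one of the following holds: $j\ge m-1$; $r_{j+1}<0$; $j>1$ and $\Delta_{j-1}<\gamma\Delta_j$.*

*(c) $n=4$, $u=A\exp(-Be^{-kt})$ and $\sum p_ir_iu_ie^{-2kt_i}>0$.*

*(d) $n=4$, $u$ is a truncated exponential with corner $s$, and one of the following holds: $r_i<0$ at each node nearest to $s$; $s<t_3$ and $r_3<0$; $s>t_{m-1}$ and $r_{m-1}<0$.*

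*For $n=4$, any $\gamma>0$ may be used in (a) and (b).*

**Proof.** The function $F$ is coercive on $\mathbb R^m$, so it attains its minimum on the closure of the model. The first two assertions now follow from Lemma 3.2. In each of the four cases it suffices to find a model curve $g$ with $F(g)<F(u)$.

(a) Apply (2.1) to

$$g=(u^{-\gamma}+\varepsilon)^{-1/\gamma}=u-\varepsilon u^{1+\gamma}/\gamma+O(\varepsilon^2).$$

(b) Put $v=u_j$ and $B=u_m$. If $v=B$, then $j>1$, and raising $u_{j-1}$ slightly gives a better step. Thus *every nonconstant step that is a best limit curve has $j<m$ and $v<B$.*

If $j=m-1$, take

$$g^{-\gamma}=A^{-\gamma}+\lambda x^{t-t_j},\qquad \lambda=\frac{v^{-\gamma}-B^{-\gamma}}{1-x^{\Delta_j}},\qquad A^{-\gamma}=v^{-\gamma}-\lambda .$$

For small $x>0$ this is a model curve. It agrees with $u$ at the last two nodes and satisfies $0<g_i<f_i$ at the others. Since $m\ge3$, it is better than $u$.

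In the remaining cases use (2.3) with $A=B$ and $x\to0$. The terms $i<j$ of (2.5) are negative. If $r_{j+1}<0$, the term $i=j+1$ is negative and dominates all later terms. If $\Delta_{j-1}<\gamma\Delta_j$, the term $i=j-1$ dominates all terms $i>j$. In both cases $R<0$.

(c) Apply (2.1), with $\gamma\to0$, to

$$g=A(1+\gamma Be^{-kt})^{-1/\gamma}=u+\tfrac12\gamma B^2ue^{-2kt}+O(\gamma^2).$$

(d) Let $u=\min(E,B)$, let $c$ be the rate of $E$, and put

$$g=(E^{-\gamma}+B^{-\gamma})^{-1/\gamma}=u\,(1+e^{-c\gamma|t-s|})^{-1/\gamma}.$$

As $\gamma\to\infty$,

$$u_i-g_i\sim u_i\gamma^{-1}\ln(1+e^{-c\gamma|t_i-s|})\to0. \tag{3.3}$$

The nodes nearest to $s$ dominate in (2.1). This settles the first alternative.

For the second, replace $E$ by the exponential $E_\gamma$ with $E_\gamma(t_i)^{-\gamma}=u_i^{-\gamma}-B^{-\gamma}$, $i=1,2$. Its parameters tend to those of $E$, and now $g_i=u_i$ for $i=1,2$. For $i\ge3$, formula (3.3) holds with the perturbed rate and corner. Hence the term $i=3$ dominates.

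For the third, replace $B$ by $B_\gamma$, where $B_\gamma^{-\gamma}=B^{-\gamma}-E(t_m)^{-\gamma}$. Then $B_\gamma\to B$ and $g_m=u_m$. In the same way, the term $i=m-1$ dominates. ∎

To obtain conditions on the data alone, we count sign changes. An $n$-dimensional space of smooth functions on $\mathbb R$ is called a *Chebyshev space* if each nonzero element has at most $n-1$ zeros, counted with multiplicity.

We use the following standard example [11, Part V, Problem 75]. For distinct real $\lambda_l$, the functions $t^qe^{\lambda_lt}$, $0\le q\le q_l$, span a Chebyshev space.

**Lemma 3.4.** *(i) If $\sum w_i\varphi(t_i)=0$ for all $\varphi$ in a Chebyshev space of dimension $n\ge1$, then $w=0$ or $w$ has strictly alternating signs at some $n+1$ nodes.*

*(ii) The derivatives of $\ln g$ with respect to the coordinates (3.2) of $P_n$ span a Chebyshev space of dimension $n$. This remains true at $\beta=0$ for $n=3$, and at $\alpha=0$ for $n=4$.*

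*(iii) The residual of a solution of $P_n$ vanishes or alternates strictly at $n+1$ nodes. In particular, it vanishes if $m=n$.*

**Proof.** (i) Otherwise the nonzero $w_i$ form between one and $n$ blocks of constant sign. Separate consecutive blocks by points that are not nodes, and add points beyond $t_m$ to obtain $n-1$ points.

Some nonzero $\varphi$ vanishes at these points. They are its only zeros and they are simple. So all nonzero terms $w_i\varphi(t_i)$ have the same sign, a contradiction.

(ii) A directional derivative $\varphi$ of $\ln g$ satisfies $\varphi(0)=\dot a$ and

$$\varphi'=-\rho^2\,(\dot\alpha+\dot\beta e^{kt}+\beta\dot k\,te^{kt}).$$

If only $\dot a$ is nonzero, $\varphi$ has no zeros. Otherwise, for $n=4$, the bracket has at most two zeros. For $n=3$ we have $\dot\alpha=-\gamma\dot k/k^2$, and the bracket equals

$$e^{kt}\left[\dot\beta+\dot k(\beta t-\gamma k^{-2}e^{-kt})\right],$$

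which has at most one zero. Rolle's theorem completes the proof.

(iii) Apply (i) and (ii) to the normal equations $\sum p_i(f_i-g_i)g_i\varphi(t_i)=0$. ∎

Put $y_i=\ln f_i$, and for $k>0$ put

$$d_i=\frac{y_{i+1}-y_i}{\Delta_i},\qquad \sigma_i(k)=\frac{y_{i+1}-y_i}{e^{-kt_i}-e^{-kt_{i+1}}}.$$

If $d_i>d_{i+1}>0$, then the ratio

$$\frac{\sigma_{i+1}(k)}{\sigma_i(k)}=\frac{d_{i+1}}{d_i}\cdot\frac{\int_0^1e^{k\Delta_i\tau}d\tau}{\int_0^1e^{-k\Delta_{i+1}\tau}d\tau} \tag{3.4}$$

increases strictly from $d_{i+1}/d_i<1$ to $\infty$. Let $\kappa_i$ be the value of $k$ at which it equals $1$. This is the rate of the Gompertz curve through the points $i,i+1,i+2$.

**Definition 3.5.** The data have *property $S_3$* if

$$d_1>d_2>\dots>d_{m-1}>0 .$$

They have *property $S_4$* if, in addition,

$$\kappa_1<\kappa_2<\dots<\kappa_{m-2}.$$

**Theorem 3.6.** *Let $n\in\{3,4\}$, $m\ge n$ and $f_i>0$. For $n=3$ let $\gamma>0$ be given.*

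*(I) The following statements are equivalent.*

1. *The data have property $S_n$.*
2. *Every $n$ consecutive points $(t_i,f_i)$ lie on a model curve.*
3. *$P_n$ has a solution for every subset of at least $n$ points and all positive weights.*
4. *For the complete data, $P_n$ has a solution for all positive weights, and all these solutions lie in one compact subset of the parameter set $(0,\infty)^n$.*

*(II) If these statements hold, the $m-n+1$ interpolating curves in statement 2 are unique. For every solution of $P_n$, each of $A^*,c^*,\gamma^*$ lies between the smallest and the largest value of that parameter among these curves. No narrower bounds hold for all positive weights.*

*(III) For $n=3$, suppose that $f_1<\dots<f_m$ and $d_i<d_{i+1}$ for some $i$. For $n=4$, suppose that $S_3$ holds and $\kappa_i>\kappa_{i+1}$ for some $i$. Then there are positive weights for which $P_n$, with the complete data, has no solution.*

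**Proof.** *Step 1: a sign pattern, and $2\Rightarrow1$.* Property $S_3$ says that the points $(t_i,y_i)$ are strictly increasing and strictly concave. It therefore passes to subsets. We claim that, under $S_3$, property $S_4$ is equivalent to the following.

(H) *For no Gompertz curve $G$ does $f-G$ have the signs $\le0,\ \ge0,\ \le0,\ \ge0$ at four increasing nodes.*

For $G=A\exp(-Be^{-kt})$, the increment of $y-\ln G$ from $t_i$ to $t_{i+1}$ has the sign of $\sigma_i(k)-B$. The forbidden pattern would therefore give indices $i<j<l$ with $\sigma_i\ge B\ge\sigma_j$ and $\sigma_l\ge B$.

By (3.4), $\sigma_j\le\sigma_i$ implies $k\le\kappa_h$ for some $h<j$. Under $S_4$ we then have $k<\kappa_{h'}$ for all $h'\ge j$, and so $\sigma_l<\sigma_j$. This contradiction proves (H).

Conversely, let $\kappa_i\ge\kappa_{i+1}$. The Gompertz curve through the points $i,i+1,i+2$ has $k=\kappa_i$ and $B=\sigma_{i+1}\le\sigma_{i+2}$. Its residual at $t_{i+3}$ is nonnegative, so (H) fails. This proves the claim, and it shows that $S_4$ also passes to subsets.

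For a model curve $g$, the rate $\rho$ is positive and strictly decreasing, so the values of $g$ satisfy $S_3$. Suppose they violate (H). By the mean value theorem, $\ln\rho-\ln(G'/G)$ has the signs $\ge0,\le0,\ge0$ at three increasing points. This is impossible, because $\ln\rho$ is strictly concave and $\ln(G'/G)$ is affine. Since $S_n$ involves only $n$ consecutive points at a time, 2 implies 1.

*Step 2: $1\Rightarrow3$.* By Step 1 it suffices to treat the complete data. Suppose there is no solution, and let $u$ be a best limit curve. We show that $u$ passes a test of Theorem 3.3.

*Constants and steps.* Here we use only that the data increase strictly. By (2.2), $f_pe^{ct}$ is better than every constant for small $c>0$, so $u$ is not constant.

A step with $j\ge m-1$ passes test (b). For a step with $j\le m-2$, the height $B>v$ can be varied freely, so $\sum_{i>j}p_ir_i=0$. These residuals increase strictly and there are at least two of them. Hence $r_{j+1}<0$, and (b) holds.

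*Exponentials.* Here we use only $S_3$. Stationarity gives

$$\sum p_ir_iu_i=\sum p_ir_iu_it_i=0 .$$

The points $(t_i,y_i-\ln u_i)$ are strictly concave, so $r\neq0$. By Lemma 3.4(i) and concavity, the nonzero residuals form exactly three blocks, with signs $-,+,-$, and the last residual is negative.

Subtract from the strictly convex function $u^\gamma$ the affine function that agrees with it at two points separating these blocks. The difference has the signs $+,-,+$ on the blocks. Hence $\sum p_ir_iu_i^{1+\gamma}<0$, and (a) holds.

*Truncated exponentials.* Again we use only $S_3$. Let $s=t_j$ be a node. If $r_j\ge0$, all later residuals are positive, and raising $B$ slightly decreases $F$. Thus $r_j<0$, and (d) holds.

Now let $t_j<s<t_{j+1}$, where $2\le j\le m-1$. Then $E$ and $B$ can be varied independently. The argument for steps gives $r_{j+1}<0$ if $j\le m-2$. The argument for exponentials, applied to the first $j$ points, gives $r_j<0$ if $j\ge3$. Since $m\ge4$, the three alternatives of (d) cover the cases $3\le j\le m-2$, $j=2$ and $j=m-1$, respectively.

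*Gompertz curves.* By stationarity, $(p_ir_iu_i)$ is orthogonal to $1,e^{-kt},te^{-kt}$. By (H), $r\ne0$. Lemma 3.4(i) and (H) show that the nonzero residuals form exactly four blocks, with signs $+,-,+,-$.

Add to $e^{-2kt}$ a combination of $1,e^{-kt},te^{-kt}$ so that the sum $\psi$ vanishes at three points separating the blocks. These are the only zeros of $\psi$, and they are simple. Also $\psi>0$ near $-\infty$. Thus $\psi$ has the same signs as the blocks, and

$$\sum p_ir_iu_ie^{-2kt_i}=\sum p_ir_iu_i\psi(t_i)>0 .$$

So (c) holds, and statement 3 is proved.

*Step 3: $3\Rightarrow2$.* By Lemma 3.4(iii), a solution for any set $X$ of $n$ nodes interpolates the data on $X$. Denote it by $g_X$.

*Step 4: comparison of two curves.* Let $g\ne\tilde g$ be model curves such that $(-1)^{n-i}(g-\tilde g)(x_i)\ge0$ at some points $x_1<\dots<x_n$. We prove that

$$\begin{aligned}&A>\tilde A,\quad c<\tilde c &&\text{if } n=3,\\ &A>\tilde A,\quad c>\tilde c,\quad \gamma<\tilde\gamma &&\text{if } n=4.\end{aligned} \tag{3.5}$$

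Put $D=\ln g-\ln\tilde g$. Its derivative has the sign of

$$W=1/\tilde\rho-1/\rho=\tilde\alpha-\alpha+\tilde\beta e^{\tilde kt}-\beta e^{kt}.$$

By the mean value theorem, $W$ alternates weakly at points $\xi_1<\dots<\xi_{n-1}<x_n$, with $W(\xi_{n-1})\ge0$. If $W$ were constant, it would vanish. Then $D$ would be constant and would vanish too. So $W$ is not constant.

For $n=3$, the number $\tilde\alpha-\alpha$ has the sign of $k-\tilde k$. If $k=\tilde k$, then $W$ is a multiple of $e^{kt}$, and weak alternation forces $W=0$. Otherwise

$$e^{-\tilde kt}W=(\tilde\alpha-\alpha)e^{-\tilde kt}+\tilde\beta-\beta e^{(k-\tilde k)t}$$

decreases strictly if $k>\tilde k$, and increases strictly if $k<\tilde k$. The signs at $\xi_1,\xi_2$ require the latter. Hence $c<\tilde c$, and $W>0$ beyond $\xi_2$.

For $n=4$, the derivative $W'$ has the signs $\le0,\ge0$ at two increasing points of $(\xi_1,\xi_3)$. It also has the sign of an affine function of slope $\tilde k-k$, which is not identically zero. Hence $\tilde k>k$. Moreover, $W$ decreases strictly up to $\xi_1$ and increases strictly beyond $\xi_3$. It follows that

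$$\tilde\alpha-\alpha=W(-\infty)>W(\xi_1)\ge0 .$$

Thus $c>\tilde c$ and $\gamma=k\alpha<\tilde k\tilde\alpha=\tilde\gamma$. Also $W>0$ beyond $\xi_3$.

In both cases $\ln(A/\tilde A)=D(\infty)>D(x_n)\ge0$, which proves (3.5). If two distinct curves agreed at $n$ points, (3.5) would apply in both orders. Therefore each $g_X$ is unique.

*Step 5: the bounds.* Assume statements 1–3, and let $\Lambda$ denote one of the parameters $A,c,\gamma$.

Suppose that, for a model curve $g$, the residual $f-g$ alternates weakly on a set of $n+1$ nodes. Let $X'$ and $X''$ consist of the first $n$ and the last $n$ of them. Then $g_{X'}-g$ alternates weakly on $X'$, and $g_{X''}-g$ does so on $X''$ with the opposite orientation. By (3.5),

$$\Lambda(g)\ \text{ lies between }\ \Lambda(g_{X'})\ \text{ and }\ \Lambda(g_{X''}). \tag{3.6}$$

If a set $X$ of $n$ nodes is not consecutive, add to it a missing node between its extreme ones. The residual $f-g_X$ vanishes on $X$, so it alternates weakly on the enlarged set. The resulting sets $X',X''$ span shorter ranges of indices than $X$. By (3.6) and induction, every $\Lambda(g_X)$ lies between the extreme values for consecutive sets.

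By Lemma 3.4(iii), a solution of $P_n$ either interpolates all the data or satisfies (3.6) for some $X',X''$. This proves the bounds in (II).

*Step 6: statement 4 and sharpness.* Assume statements 1–3. It remains to bound $b$ for solutions $g$ with nonzero residual. By alternation there are $i<l$ with $g_i\le f_i$ and $g_l\ge f_l$. Hence

$$be^{-kt_i}=(A/g_i)^\gamma-1\ge(f_l/f_i)^\gamma-1>0,\qquad be^{-kt_l}\le(A/f_l)^\gamma .$$

Together with Step 5, these inequalities bound $b$ away from $0$ and $\infty$, independently of the weights. Statement 4 follows.

Conversely, assume statement 4. Give weight $1$ to a set $X$ of $n$ consecutive nodes and weight $\varepsilon$ to the others. As $\varepsilon\to0$, a subsequence of solutions converges in the parameter set. Its limit solves the problem for $X$, and so it interpolates on $X$. This proves statement 2. It also shows that the bounds in (II) are approached by solutions with positive weights.

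*Step 7: proof of (III).* Let $X$ be the $n$ consecutive nodes involved in the reversed inequality. Use the weights of Step 6, and suppose that solutions $g_\varepsilon$ exist for all $\varepsilon>0$.

As $\varepsilon\to0$, they form a minimizing sequence for the problem on $X$. That problem has no solution, by Step 1 and Lemma 3.4(iii). Hence a subsequence converges on $X$ to a best limit curve $u$, which is not a model curve and passes no test of Theorem 3.3.

By Step 2, $u$ is neither a constant nor a step. For $n=4$ it is also neither an exponential nor a truncated exponential. The proof of Lemma 3.2 now leaves only one possibility. Along a subsequence, $(a,\alpha,\beta,k)$ has a finite limit with $k>0$, where $\beta=0<\alpha$ if $n=3$, and $\alpha=0<\beta$ if $n=4$.

Formula (3.2) is smooth in the coordinates at this limit, so the normal equations pass to the limit. By Lemma 3.4(i) and (ii), $u=f$ on $X$. This means $d_i=d_{i+1}$ for $n=3$, and $\kappa_i=\kappa_{i+1}$ for $n=4$, contrary to the assumption. ∎

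**Remark 3.7.** For equidistant nodes with spacing $\Delta$, formula (3.4) gives $\kappa_i=\Delta^{-1}\ln(d_i/d_{i+1})$. Property $S_4$ then reads

$$d_1>0,\qquad 1>\frac{d_2}{d_1}>\frac{d_3}{d_2}>\dots>\frac{d_{m-1}}{d_{m-2}}>0 .$$

Property $S_3$ does not depend on $\gamma$. Noisy data may violate either property, and for them Theorem 3.3 remains available.

**Example 3.8.** Let $t_i=i$ and $f=(1,4,12,24,30)$. The numbers $d_i$ are $\ln4,\ln3,\ln2,\ln1.25$, and their successive ratios are approximately $0.79,\ 0.63,\ 0.32$. Hence optimal values of all four parameters exist for every choice of positive weights.

For $\gamma=1$, the curves through the three consecutive triples have

$$(A,e^c)=(28,\ 4.5),\qquad(36,\ 4),\qquad(32,\ 5).$$

Every weighted least-squares logistic fit therefore satisfies

$$28\le A^*\le36,\qquad \ln4\le c^*\le\ln5,$$

and none of these four bounds can be improved.
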